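# RANDOMIZED INDUCTION METHODS PARADOXICALITY: THE SMOOTHNESS THRESHOLD $(n+1)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vityaev and Novikov proved that no method of narrowing an open connected hypothesis in $R^n$ from finitely many observations is independent of the coordinates. We let the method toss coins, and require only that the laws of its output in any two coordinate systems have the same null sets. For $n\ge2$ and coordinate changes of class $C^r$, $r\ge1$, such a method can exclude a set of positive volume if and only if $r>(n+1)/2$. For $1\le r\le(n+1)/2$ the excluded set almost surely has locally finite Hausdorff measure of dimension $2(r-1)$, and this dimension cannot be lowered.

*Keywords:* Induction method; Linguistic invariance; Random open set; Quasi-invariant measure; Hausdorff dimension.

## 1. INTRODUCTION

An induction method passes from finitely many observations to a hypothesis that forbids some further observations. Goodman [1] showed that the result may depend on the language in which the observations are recorded, and Samochwalov [2] turned this into an impossibility theorem.

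Vityaev and Novikov [3] gave the theorem a geometric form. A hypothesis is an open connected subset of the feature space $R^n$, and a change of language is a homeomorphism. Whenever a method narrows a hypothesis, some change of language preserves the initial data and moves the conclusion.

The obstacle is a symmetry, and the usual way to break a symmetry is to toss a coin. We therefore ask whether a randomized method can conceal its language. Equality of the output laws in all languages is still impossible (Statement 1). We study the next requirement: whatever is certain about the conclusion in one language must be certain in every other. We call this *linguistic quasi-invariance*. For deterministic methods it is exactly the requirement of Ref. 3.

The answer depends on the smoothness of the languages. Let $n\ge 2$, and let the changes of language be the $C^r$ diffeomorphisms.

* If $r>(n+1)/2$, quasi-invariant methods exist, and they can approximate any deterministic method (Theorem 1).
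* If $1\le r\le(n+1)/2$, a quasi-invariant method excludes only a set of dimension at most $2(r-1)$, hence of volume zero (Theorem 2). Every smaller positive dimension occurs (Theorem 1).

For three features, for example, $C^2$ languages leave no room for useful induction, while $C^{2+\alpha}$ languages permit it for every $\alpha>0$.

Measures quasi-invariant under diffeomorphisms have long been studied in representation theory. Locally finite random sets are treated in Ref. 4, and countable sets with accumulation points in Ref. 5. The closest work is that of Shavgulidze [6, 7], who constructed measures on groups of diffeomorphisms that are quasi-invariant under sufficiently smooth subgroups. Applying such a random diffeomorphism to a fixed domain gives a quasi-invariant random domain, so the idea of existence for *sufficiently smooth* languages is his. On the circle, Fan and Sung [8] obtain quasi-invariance of random weldings under Weil–Petersson maps, which have smoothness $3/2$ in the Sobolev sense.

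Our contribution is the exact threshold in every dimension $n\ge2$, including the critical case, and the dimension bound below it. The negative result assumes nothing about the law or the regularity of the random open set. We know of no earlier result of this kind. The square-summability principle behind both directions goes back to Kakutani [9] and Shepp [10].

## 2. THE RANDOMIZED INDUCTION METHOD DEFINITION

Throughout, $n\ge2$. As in Ref. 3, a *permissible set* is a non-empty open connected subset of $R^n$. *Initial data* are a permissible set $T_0$ and a finite non-empty *protocol* $pr_0\subset T_0$. The set
$$\Omega=T_0\setminus pr_0$$
is open and connected.

Let $\mathcal O$ be the space of open sets $T\subset R^n$, with the topology of pointwise convergence of the functions $\operatorname{dist}(\cdot,T^c)\in[0,\infty]$. This is the Fell topology on the complements $T^c$. The space $\mathcal O$ is compact and metrizable, and homeomorphisms of $R^n$ act on it by homeomorphisms.

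**Definition 1.** A *randomized induction method* assigns to all initial data a Borel probability measure $\nu(T_0,pr_0)$ on $\mathcal O$, carried by the permissible sets $T_1$ with $pr_0\subset T_1\subset T_0$. We call $T_0\setminus T_1$ the *excluded set*.

The methods of Ref. 3 correspond to point masses. We do not include effectiveness in the definition, because the negative results do not need it. We return to it at the end of Sec. 4.

## 3. THE LINGUISTIC QUASI-INVARIANCE REQUIREMENT

Let $r=k+\alpha\ge1$, with $k$ an integer and $0\le\alpha<1$. A map is of class $C^r$ if it has $k$ continuous derivatives, the last being locally $\alpha$-Hölder when $\alpha>0$. Let $\Phi^r$ be the group of $C^r$ diffeomorphisms of $R^n$.

We write $[w]_r$ for the $\alpha$-Hölder seminorm of the $k$-th derivatives of $w$ (zero if $\alpha=0$), and
$$\|w\|_r=\max_{|\gamma|\le k}\sup|\partial^\gamma w|+[w]_r .$$
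We use the interpolation inequalities for these norms and the standard estimates [11, Appendix A]
$$\|vw\|_r\le C\|v\|_r\|w\|_r,\qquad \|w\circ(\mathrm{id}+v)\|_r\le C\|w\|_r. \tag{1}$$
In the second, $C$ depends on a bound for $\|v\|_r$. Constants $C$ may change from line to line.

**Definition 2.** A method is *quasi-invariant* with respect to a class $\Phi$ of homeomorphisms if, for all $F\in\Phi$ and all initial data, the measures
$$F_*\nu(T_0,pr_0)\quad\text{and}\quad \nu(F(T_0),F(pr_0)) \tag{2}$$
have the same null sets.

The first measure describes induction followed by translation, and the second describes translation followed by induction. Under Definition 2, no test on finitely many independent outputs tells the two apart without error. One cannot ask for equality.

**Statement 1.** If the measures (2) are equal for all $C^\infty$ diffeomorphisms $F$, then $T_1=T_0$ almost surely.

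**Proof.** Take a ball $B(x,R)\subset\Omega$ with rational centre and radius. Radial diffeomorphisms supported in it preserve the initial data. Hence the law of $\operatorname{dist}(x,T_1^c)$ is invariant under the compactly supported diffeomorphisms of $(0,R)$. Each compact subinterval has infinitely many disjoint images, so this law gives no mass to $(0,R)$.

If $T_1\ne T_0$, the connected set $\Omega$ contains a boundary point of $T_1$. Then $0<\operatorname{dist}(x,T_1^c)<R$ for one of these countably many balls. ■

## 4. THE QUASI-INVARIANT METHOD CONSTRUCTION

**Theorem 1.** Let $n\ge2$.

(a) There is a method, quasi-invariant with respect to every $\Phi^r$ with $r>(n+1)/2$, for which $T_1$ almost surely has compact closure in $T_0$. Moreover, suppose that for all initial data we are given a permissible set $T$ with $pr_0\subset T\subset T_0$, a compact set $K\subset T$ and a number $\eta\in(0,1)$. Then the method can be chosen so that $K\subset T_1\subset T$ with probability at least $1-\eta$.

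(b) For each $0<d\le n-1$ there is a method, quasi-invariant with respect to every $\Phi^r$ with $r>1+d/2$, whose excluded set is almost surely compact and of Hausdorff dimension $d$.

We shall build a random homeomorphism with noise at a sequence of scales, and absorb a change of language into the noise one scale at a time.

Fix $\psi\in C_c^\infty((-1,1)^n)$ with $\sum_{q\in Z^n}\psi(x-q)=1$. For a bounded array $c$ of vectors $c_{q,\gamma}\in R^n$, where $q\in Z^n$ and $|\gamma|\le n$, put
$$V_c(x)=\sum_{q,\gamma}c_{q,\gamma}(x-q)^\gamma\psi(x-q).$$
Let $|c|$ be the supremum of the absolute values of the scalar entries. Then $\|V_c\|_l\le C_l|c|$ for every $l$. Choose a rational $b\in(0,1)$ such that $b|V_c|\le1$ and $b\|DV_c\|\le1$ everywhere whenever $|c|\le2$. Put
$$\varepsilon_j=2^{-j^2},\qquad M_j=\varepsilon_{j-1}/\varepsilon_j=2^{2j-1},\qquad b_j=b\,4^{-(n+1)j}.$$

For a sequence $\xi=(\xi_1,\xi_2,\dots)$ of arrays with $|\xi_j|\le2$, define
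$$\varphi_j(x)=x+\varepsilon_jb_jV_{\xi_j}(x/\varepsilon_j),\qquad \Psi_\xi=\lim_{j\to\infty}\varphi_1\circ\dots\circ\varphi_j .$$
We have $|\varphi_j-\mathrm{id}|\le64^{-j}\varepsilon_j$ and $\|D\varphi_j-I\|\le64^{-j}$. The limit is therefore uniform in $x$ and $\xi$. The map $\Psi_\xi-\mathrm{id}$ is bounded by $1/2$ and has Lipschitz constant at most $1/2$. Thus $\Psi_\xi$ is a bi-Lipschitz homeomorphism of $R^n$.

**Lemma 1.** Let $s\in(1,n+1)$ be a non-integer. There are constants $\delta_0>0$ and $B$ with the following property. If $\delta=\|F-\mathrm{id}\|_s\le\delta_0$ and all $|\xi_j|\le1$, then
$$F\circ\Psi_\xi=\Psi_{\xi+h},\qquad |h_j|\le B^j\varepsilon_j^{s-1}\delta\le1 .$$
For fixed $F$, the array $h_j$ is a measurable function of $\xi_1,\dots,\xi_{j-1}$ alone.

**Proof of Lemma 1.** We first make one step at unit scale. Let $k=\lfloor s\rfloor$ and suppose $\|w\|_s\le b_j$. Let $c(w)$ be the array with entries $\partial^\gamma w(q)/\gamma!$ for $|\gamma|\le k$, and zero otherwise. Put $p=V_{c(w)}$. This map glues together the Taylor polynomials of $w$ by a partition of unity, so
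$$|c(w)|\le\|w\|_s,\qquad \|w-p\|_s\le C[w]_s .$$

Put $v=b_jV_{\xi_j}$ and $G=\mathrm{id}+v+p$. Then $\|DG-I\|\le1/64$. Hence $G$ is a diffeomorphism, and the derivatives of $G^{-1}$ of each positive order are bounded independently of $j$, $\xi$ and $w$. We have $(\mathrm{id}+w)\circ(\mathrm{id}+v)=G+e$, where
$$e=(w-p)\circ(\mathrm{id}+v)+\int_0^1\big(Dp\circ(\mathrm{id}+tv)\big)\,v\,dt .$$
By (1), $\|e\|_s\le C([w]_s+b_j\|w\|_s)\le C$. Define $z$ by
$$(\mathrm{id}+w)\circ(\mathrm{id}+v)=G\circ(\mathrm{id}+z). \tag{3}$$
Then $z=\int_0^1\big(D(G^{-1})\circ(G+te)\big)\,e\,dt$, and (1) gives
$$\|z\|_s\le C_0\big([w]_s+b_j\|w\|_s\big),\qquad C_0=C_0(n,s). \tag{4}$$

Now put $z_0=F-\mathrm{id}$. Given $z_{j-1}$, set
$$w_j(x)=M_jz_{j-1}(x/M_j),\qquad h_j=c(w_j)/b_j,$$
and let $z_j$ be the result of the step applied to $w_j$. We have
$$\|w_j\|_s\le M_j\|z_{j-1}\|_s,\qquad [w_j]_s\le M_j^{1-s}\|z_{j-1}\|_s,\qquad b_j\le M_j^{-s}.$$
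As long as the steps are applicable, (4) yields $\|z_j\|_s\le(2C_0)^j\varepsilon_j^{s-1}\delta$. The bound for $z_{j-1}$ gives
$$\|w_j\|_s/b_j\le(2C_0)^{j-1}M_j^sb_j^{-1}\varepsilon_j^{s-1}\delta\le B^j\varepsilon_j^{s-1}\delta$$
for a suitable $B$. The sequence $B^j\varepsilon_j^{s-1}$ is bounded, so for small $\delta_0$ the right side is always at most $1$. By induction every step is applicable, and $h_j$ satisfies the stated bound. By construction it is measurable and involves only the earlier arrays.

Finally, put $F_j(x)=x+\varepsilon_jz_j(x/\varepsilon_j)$, and let $\varphi_j'$ be built from $\xi_j+h_j$. Equation (3) says that $F_{j-1}\circ\varphi_j=\varphi_j'\circ F_j$. Therefore
$$F\circ\varphi_1\circ\dots\circ\varphi_j=\varphi_1'\circ\dots\circ\varphi_j'\circ F_j .$$
Since $F_j\to\mathrm{id}$ uniformly, the lemma follows. ■

From now on the scalar entries of $\xi$ are independent, with density $\varrho(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and $\Psi=\Psi_\xi$. Let $0<d\le n-1$. A bounded set $D$, open or compact, is *of type $d$* if $\partial D$ can be covered by $O(\varepsilon^{-d})$ balls of radius $\varepsilon$ as $\varepsilon\to0$. A random compact set is identified with its open complement.

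**Lemma 2.** Let $D$ be of type $d$, and let $s\in(1+d/2,n+1)$ be a non-integer. If $\delta=\|F-\mathrm{id}\|_s\le\delta_0$, then the total variation distance between the laws of $F(\Psi(D))$ and $\Psi(D)$ is at most $C(D,s)\delta$.

**Proof of Lemma 2.** Call an entry of $\xi_j$ with index $q$ *relevant* if $\operatorname{dist}(\varepsilon_jq,\partial D)\le(n+1)\varepsilon_j$. There are at most $C\varepsilon_j^{-d}$ relevant entries at level $j$. The maps $\varphi_i$ with $i>j$ together move points by less than $\varepsilon_j$. Hence the restriction of $\Psi_\xi$ to $\partial D$ depends only on relevant entries.

The same holds for the set $\Psi_\xi(D)$. Indeed, vary the other entries along a segment $\xi(t)$. For $y\notin\Psi_\xi(\partial D)$, the path $\Psi_{\xi(t)}^{-1}(y)$ avoids $\partial D$, so it neither enters nor leaves $D$. For the remaining $y$ the path is constant.

Condition on the irrelevant entries, and let $x_j$ be the vector of relevant entries at level $j$. By Lemma 1, applying $F$ replaces $x_j$ by $x_j'=x_j+\tilde h_j(x_1,\dots,x_{j-1})$. The Euclidean length of $\tilde h_j$ is at most $H_j$, where
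$$H_j^2=CB^{2j}\varepsilon_j^{2(s-1)-d}\delta^2,\qquad \sum_jH_j^2\le C\delta^2 .$$

Since $\int\big((\sqrt\varrho)'\big)^2=\pi^2/4$, we have
$$\int\sqrt{\varrho(t)\varrho(t-a)}\,dt\ge1-\pi^2a^2/8 .$$
The substitution $x\mapsto x'$ is triangular. So the conditional density of $x_j'$, given $x_1',\dots,x_{j-1}'$, is the density of $x_j$ shifted by a vector of length at most $H_j$.

Let $P,P'$ be the joint densities of the first $J$ levels of $x$ and $x'$. Integrating from level $J$ down to level $1$, we obtain
$$\int\sqrt{PP'}\ge1-\frac{\pi^2}{8}\sum_jH_j^2 .$$
Hence $\frac12\int|P-P'|\le\big(2-2\int\sqrt{PP'}\big)^{1/2}\le C\delta$, uniformly in $J$. Let $J\to\infty$ and average over the irrelevant entries. ■

Next we pass from continuity to quasi-invariance by averaging over a countable dense set, a standard device in the theory of differentiable measures [12]. Let $\mathcal D$ be a countable family of sets of type $d$. For $D\in\mathcal D$, fix a closed rational ball $B_D$ containing the $2$-neighbourhood of $D$. Let $\Gamma_D$ be the set of polynomial maps $R^n\to R^n$ with rational coefficients that are injective and have non-singular derivative on $B_D$. Let $m$ be a mixture, with positive weights, of the laws of all the random sets
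$$S=G(\Psi(D)),\qquad D\in\mathcal D,\ G\in\Gamma_D .$$

**Lemma 3.** If $r>1+d/2$ and $F\in\Phi^r$, then $F_*m$ and $m$ have the same null sets.

**Proof of Lemma 3.** Choose non-integers $s,s'$ with $1+d/2<s<s'<\min(r,n+1)$. Fix $D$ and $G\in\Gamma_D$, and put $E=F\circ G$. Take rational polynomial maps $G_i\to E$ in $C^{s'}(B_D)$. Embeddings of $B_D$ form a $C^1$-open set, so $G_i\in\Gamma_D$ for large $i$.

Let $\omega$ be a smooth function supported in the interior of $B_D$ and equal to $1$ on the $1$-neighbourhood of $D$. For large $i$ the maps
$$u_i=\omega\cdot(E^{-1}\circ G_i-\mathrm{id})$$
are defined and bounded in $\|\cdot\|_{s'}$, and they tend to zero uniformly. By interpolation, $\|u_i\|_s\to0$.

Now $G_i(\Psi(D))=E\big((\mathrm{id}+u_i)(\Psi(D))\big)$. By Lemma 2, the laws of these sets converge in total variation to the law of $E(\Psi(D))$. Each of them is absolutely continuous with respect to $m$, so the limit is too. Summing over $D$ and $G$ gives $F_*m\ll m$. The same argument applies to $F^{-1}$. ■

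**Proof of Theorem 1.** (a) Let $\mathcal D$ consist of the connected finite unions of rational open balls. These are of type $n-1$, and $m$ is carried by bounded permissible sets. For a compact subset $K$ of a permissible set $U$, put
$$\mathcal A(K,U)=\{S:\ K\subset S,\ \overline S\subset U\}.$$

This event has positive $m$-measure. Indeed, choose $D\in\mathcal D$ with $K\subset D$ and $\overline D\subset U$. The homeomorphism $x\mapsto\Psi(Lx)/L$ moves points by less than $1/L$. For a large integer $L$ the set $\Psi(LD)/L$ therefore always lies in $\mathcal A(K,U)$, and its law is a component of $m$.

Define
$$\nu(T_0,pr_0)=m\big(\,\cdot\mid\mathcal A(pr_0,T_0)\big). \tag{5}$$
A homeomorphism $F$ carries $\mathcal A(pr_0,T_0)$ onto $\mathcal A(F(pr_0),F(T_0))$. Lemma 3 thus gives quasi-invariance for all $r>(n+1)/2$. For the second assertion use
$$(1-\eta)\,m\big(\,\cdot\mid\mathcal A(K\cup pr_0,T)\big)+\eta\,m\big(\,\cdot\mid\mathcal A(pr_0,T_0)\big),$$
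which has the same null sets as (5).

(b) Let $\mathcal D$ consist of one set, the product of $n$ copies of a symmetric Cantor set of dimension $d/n$. It is of type $d$. Condition $m$ on the event $S\subset\Omega$, which has positive probability because $G$ may be a small similarity. Put $T_1=T_0\setminus S$.

A compact totally disconnected set does not separate a domain in $R^n$ when $n\ge2$, so $T_1$ is permissible. The set $S$ is a bi-Lipschitz image of $D$, so it has dimension $d$. Quasi-invariance follows as in (a). ■

**Remark.** The measure class in (5) can be sampled effectively. Take $\psi$ and the weights computable; membership in $\Gamma_D$ is decidable by Tarski's theorem. Given a list of rational balls with union $T_0$ and approximations to $pr_0$, the condition $S\in\mathcal A(pr_0,T_0)$ can be verified in finite time whenever it holds. Draw independent candidates from $m$. Test the first alone for a random number of steps with unbounded distribution, then test all in parallel, and output the first that passes. The output law may depend on how the data are listed, but it always has the same null sets as (5).

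## 5. THE SMOOTHNESS THRESHOLD NECESSITY

We write $\mathcal H^d$ for Hausdorff measure; $\mathcal H^0$ counts points.

**Theorem 2.** Let $n\ge2$, $1\le r\le(n+1)/2$ and $d=2(r-1)$. Take any method and any initial data, and put $\nu=\nu(T_0,pr_0)$. Let $\nu'$ be the restriction of $\nu$ to the event that $\mathcal H^d(K\setminus T_1)=\infty$ for some compact $K\subset T_0$.

Then there is $F\in\Phi^r$, equal to the identity outside $T_0\setminus pr_0$ and with $\|F-\mathrm{id}\|_r$ arbitrarily small, such that $F_*\nu'$ and $\nu$ are mutually singular. In particular, if the method is quasi-invariant with respect to $\Phi^r$, the excluded set almost surely has locally finite $\mathcal H^d$-measure in $T_0$.

For finite measures on $\mathcal O$, define their overlap
$$\operatorname{ov}(\mu,\mu')=\inf_{\mathcal B}\big(\mu(\mathcal O\setminus\mathcal B)+\mu'(\mathcal B)\big),$$
where $\mathcal B$ runs over the Borel sets. The overlap vanishes exactly when the measures are mutually singular. Call $\mu$ *detectable* if, for every finite $\mu'$ and every $\eta>0$, there is a diffeomorphism $F$ with
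$$F-\mathrm{id}\in C_c^\infty(\Omega),\qquad \|F-\mathrm{id}\|_r<\eta,\qquad \operatorname{ov}(F_*\mu,\mu')<\eta .$$

**Lemma 4.** If $\mu_1,\mu_2,\dots$ are detectable, there is $F\in\Phi^r$, equal to the identity outside $\Omega$ and with $\|F-\mathrm{id}\|_r$ arbitrarily small, such that every $F_*\mu_i$ is singular to $\nu$.

**Proof of Lemma 4.** Let $\mathcal V$ be a small open ball about zero in the $\|\cdot\|_r$-closure of $C_c^\infty(\Omega;R^n)$. For $u\in\mathcal V$ the map $\mathrm{id}+u$ lies in $\Phi^r$ and fixes the complement of $\Omega$.

The overlap equals the infimum of $\int(1-f)\,d\mu+\int f\,d\mu'$ over continuous $f:\mathcal O\to[0,1]$. Also, $(\mathrm{id}+u)(T)$ is continuous in $u$. Hence the sets
$$\{u\in\mathcal V:\ \operatorname{ov}((\mathrm{id}+u)_*\mu_i,\nu)<1/l\},\qquad i,l\ge1,$$
are open.

They are also dense. Let $G=\mathrm{id}+u$ with $u\in\mathcal V\cap C_c^\infty(\Omega)$, and apply detectability with $\mu'=(G^{-1})_*\nu$. We have $\operatorname{ov}((G\circ F)_*\mu_i,\nu)=\operatorname{ov}(F_*\mu_i,\mu')$, and $\|G\circ F-G\|_r\le C_G\|F-\mathrm{id}\|_r$ by (1). Baire's theorem completes the proof. ■

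To prove detectability we choose the language at random. Fix a small $\tau>0$ and a large $\Lambda$. Let $\varepsilon\to0$ through all negative powers of $2$, and put
$$a=\tau\varepsilon^{r-1}.$$
We construct a random pair $(F,\mathcal B)$, with $F-\mathrm{id}\in C_c^\infty(\Omega)$ and $\|F-\mathrm{id}\|_r\le C\tau$, such that
$$\Pr(T\in\mathcal B)\le\Lambda^{-2}\ \text{ for every }T,\qquad \int\Pr(F(T)\notin\mathcal B)\,d\mu(T)\to0. \tag{6}$$
By Fubini's theorem, some realization has overlap at most $\mu'(\mathcal O)\Lambda^{-2}+o(1)$. So (6) suffices.

In both constructions, $F-\mathrm{id}$ is a sum of disjointly supported terms whose derivatives of order $l$ are $O(a\varepsilon^{1-l})$. Interpolation then gives $\|F-\mathrm{id}\|_r\le C\tau$.

Below, a *cube* is closed and parallel to the axes, has dyadic rational vertices, and has side a power of $2$. Divide a cube $Q\subset\Omega$ into cells of side $\varepsilon$. For the centre $y$ of a cell, put
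$$\rho_y(T)=\operatorname{dist}(y,T^c)/\varepsilon .$$
Let $N_\varepsilon(Q,T)$ be the number of centres with $n<\rho_y(T)\le n+1$. The next lemma treats sets with many boundary cells.

**Lemma 5.** The restriction $\mu$ of $\nu$ to the event $\{\varepsilon^dN_\varepsilon(Q,T)\to\infty\}$ is detectable.

**Proof of Lemma 5.** Put $L=n+2$. We thin the centres by Matérn's rule [13]. Mark each independently with probability $1/2$, and let $Y$ consist of the marked centres having no other marked centre within distance $2L\varepsilon$. Each centre belongs to $Y$ with probability at least $p=p(n)>0$. These events are independent for centres more than $4L\varepsilon$ apart.

Choose a smooth $\beta:R\to[0,1]$, supported in $(n-1,L)$ and equal to $1$ on $[n,n+1]$. Take independent uniform phases $\theta_y\in[0,2\pi]$. In each of the disjoint balls $B(y,L\varepsilon)$, $y\in Y$, let $F$ act radially, changing the distance from $y$, measured in units of $\varepsilon$, by
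$$\rho\mapsto\rho+a\beta(\rho)\cos(\rho+\theta_y). \tag{7}$$
Elsewhere let $F$ be the identity. For small $\tau$ and $\varepsilon$ this is a diffeomorphism supported in $\Omega$. If $\rho_y(T)<L$, then $\rho_y(F(T))$ is given by (7). Otherwise both numbers are at least $L$.

Define
$$W(T)=\sum_{y\in Y}\beta(\rho_y)^2,\qquad Z(T)=\sum_{y\in Y}\beta(\rho_y)\sin(\rho_y+\theta_y),\qquad \mathcal B=\{Z>\Lambda\sqrt W\},$$
where terms with $\rho_y\ge L$ are zero. Fix $T$ and $Y$, and write $W=W(T)$ and $\beta_y=\beta(\rho_y(T))$. Then $Z(T)$ has mean zero and variance $W/2$. This proves the first part of (6).

The displacement in (7) is at most $a\beta_y$. For small $\tau$ we thus have $\beta(\rho_y(F(T)))\le2\beta_y$, and so $W(F(T))\le4W$. By Taylor's formula, the term of $Z(F(T))$ with index $y$ has mean
$$\tfrac12a\beta_y^2+O(a^2\beta_y^2)\ge\tfrac14a\beta_y^2 .$$
The terms are independent, and their variances sum to at most $4W$. When $a\sqrt W>8\Lambda$, Chebyshev's inequality gives
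$$\Pr(F(T)\notin\mathcal B\mid Y)\le4\big(a\sqrt W/4-2\Lambda\big)^{-2}.$$

Finally, $W$ is at least the number of those $N_\varepsilon$ centres that lie in $Y$. This number has mean at least $pN_\varepsilon$ and variance $O(N_\varepsilon)$. For $\mu$-almost every $T$ we have $a^2N_\varepsilon=\tau^2\varepsilon^dN_\varepsilon\to\infty$, so $a^2W\to\infty$ in probability. Dominated convergence proves the second part of (6). ■

At the critical value $r=(n+1)/2$, Lemma 5 does not apply even to a ball. There we use the fact that a boundary of finite area is almost flat at small scales.

Let $\chi_T$ be the indicator of $T^c$. We use three standard facts about functions of bounded variation [14, Chap. 3].

1. The variation is lower semicontinuous under convergence in $L^1$.
2. On almost every line parallel to a given axis, such a function agrees almost everywhere with a function of bounded variation of one variable.
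3. The perimeter of a set $U$ inside a cube $Q$ is at least $c_n\min\big(\operatorname{vol}(Q\cap U),\operatorname{vol}(Q\setminus U)\big)^{(n-1)/n}$.

Single out one coordinate $t$ and write $\operatorname{int}Q=Q'\times J$, with points $(y,t)$. Let $I\subset Q'$ be an $(n-1)$-dimensional cube, and let $\kappa\in C_c^\infty(J)$. Put
$$f_T(y)=\int\chi_T(y,t)\kappa(t)\,dt,\qquad g_T(y)=\int\chi_T(y,t)\kappa'(t)\,dt .$$

**Lemma 6.** Let $r=(n+1)/2$. Let $\mu$ be the restriction of $\nu$ to the event that $\chi_T$ has bounded variation in $\operatorname{int}Q$ and $\int_Ig_T>0$. Then $\mu$ is detectable.

**Proof of Lemma 6.** Let $e$ be a coordinate unit vector in $R^{n-1}$, and put
$$\Delta_T(y)=\frac{2f_T(y)-f_T(y+\varepsilon e)-f_T(y-\varepsilon e)}{2\varepsilon}.$$
For $\mu$-almost every $T$, the function $f_T$ has bounded variation in $Q'$. Functions of bounded variation of one variable are differentiable almost everywhere, and $\varepsilon$ takes countably many values. By Fact 2, therefore, $\Delta_T(y)\to0$ for almost every $y\in I$. We can thus choose numbers $\lambda=\lambda(\varepsilon)\to0$, with $\lambda\ge\varepsilon^{1/4}$, such that
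$$\Delta_T(y)/\lambda\to0\quad\text{in measure with respect to }\mu\otimes dy\text{ on }\mathcal O\times I. \tag{8}$$

Let $Y$ be the intersection of $I$ with a uniformly shifted copy of $4\varepsilon Z^{n-1}$. Almost surely it has $N=\operatorname{vol}(I)/(4\varepsilon)^{n-1}$ points. Since $a=\tau\varepsilon^{(n-1)/2}$, the product $a\sqrt N$ is a positive constant. Hence
$$a/\lambda\to0,\qquad a\sqrt N/\lambda\to\infty. \tag{9}$$

Take independent uniform signs $\sigma_y$, $y\in Y$. Let $\omega$ be smooth and supported in the open unit ball of $R^{n-1}$, with $\omega(0)=1$. Let $\zeta\in C_c^\infty(J)$ equal $1$ near the support of $\kappa$. Define
$$u(x)=a\varepsilon\sum_{y\in Y}\sigma_y\,\omega\Big(\frac{x-y}{\varepsilon}\Big),\qquad F(x,t)=\big(x,\ t+\zeta(t)u(x)\big).$$
For small $\varepsilon$ we have $f_{F(T)}(x)=\int\chi_T(x,t)\kappa(t+u(x))\,dt$. For $y\in Y$ we have $u(y)=a\varepsilon\sigma_y$ and $u(y\pm\varepsilon e)=0$. Consequently
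$$\Delta_{F(T)}(y)=\Delta_T(y)+a\sigma_yg_T(y)+O(a^2\varepsilon),$$
and this number depends on no sign other than $\sigma_y$.

Put
$$Z(T)=N^{-1/2}\sum_{y\in Y}\sigma_y\sin\big(\Delta_T(y)/\lambda\big),\qquad \mathcal B=\{Z>\Lambda\}.$$
Given $T$ and $Y$, the variable $Z(T)$ has mean zero and variance at most $1$. This proves the first part of (6).

The variable $Z(F(T))$ also has conditional variance at most $1$. The average of $\sigma\sin(x+\sigma z)$ over $\sigma=\pm1$ is $\cos x\sin z$. By (9) and the boundedness of $g_T$, the conditional mean of $Z(F(T))$ is therefore
$$\frac{a\sqrt N}{\lambda}\Big(\frac1N\sum_{y\in Y}g_T(y)\cos\frac{\Delta_T(y)}{\lambda}+o(1)\Big).$$

By (8), replacing the cosines by $1$ changes the bracket by a quantity tending to zero in mean over $T$ and the shift. Riemann sums of a bounded measurable function over a uniformly shifted grid converge in mean to its integral, as one sees by approximating it in $L^1$ by continuous functions. So the bracket converges in measure to the average of $g_T$ over $I$, which is positive. By (9) and Chebyshev's inequality, the second part of (6) follows. ■

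**Proof of Theorem 2.** Consider the events of Lemma 5 for all cubes $Q\subset\Omega$. If $r=(n+1)/2$, add the events of Lemma 6 for all $Q$, all choices of the coordinate $t$, all $I$, and all $\kappa$ in a countable $C^1$-dense subset of $C_c^\infty(J)$ closed under change of sign. This is a countable family of Borel events.

By Lemma 4 it is enough to prove the following: if $T$ is open, $pr_0\subset T$, and $T$ belongs to none of these events, then $\mathcal H^d(Q\setminus T)<\infty$ for every cube $Q\subset\Omega$. The points of $pr_0$ need no attention, since they have neighbourhoods inside $T$.

Fix such a set $T$ and a cube $Q$. Along a subsequence, $\varepsilon^dN_\varepsilon\le M<\infty$. Let $U_\varepsilon$ be the union of the cells whose centres satisfy $\rho_y\le n$. It contains $Q\setminus T$ and lies within distance $2n\varepsilon$ of $T^c$. Hence its indicator converges to $\chi_T$ in $L^1(Q)$.

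A cell outside $U_\varepsilon$ that shares a face with a cell of $U_\varepsilon$ is counted by $N_\varepsilon$. Thus
$$\operatorname{Per}(U_\varepsilon;\operatorname{int}Q)\le2nN_\varepsilon\varepsilon^{n-1}\le2nM\varepsilon^{n-1-d}. \tag{10}$$

We claim that $\chi_T$ is almost everywhere constant in $Q$. If $d<n-1$, its variation is zero by (10) and Fact 1. If $d=n-1$, its variation is finite. Since $T$ avoids the events of Lemma 6, all the integrals $\int_Ig_T$ then vanish, so every distributional partial derivative of $\chi_T$ vanishes. This proves the claim.

The claim holds for every $Q$, the set $\Omega$ is connected, and $T\cap\Omega$ is open and non-empty. Therefore $\chi_T=0$ almost everywhere in $\Omega$. In particular, $\operatorname{vol}(U_\varepsilon)\to0$.

We finish with Gustin's boxing argument [15]. For small $\varepsilon$, the density of $U_\varepsilon$ in $Q$ is below $1/2$. In the dyadic subdivision of $Q$, take the maximal cubes of side at least $\varepsilon$ in which this density is at least $1/2$. Let $Q_i$ be the maximal cubes among their parents.

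The cubes $Q_i$ have disjoint interiors and sides $\ell_i\ge\varepsilon$, and they cover $U_\varepsilon$. In each of them the density lies in $[2^{-n-1},1/2)$. By Fact 3 and (10),
$$\sum_i(\ell_i/\varepsilon)^d\le\sum_i(\ell_i/\varepsilon)^{n-1}\le CN_\varepsilon .$$
Thus $\sum_i\ell_i^d\le CM$, while $\max_i\ell_i^n\le2^{n+1}\operatorname{vol}(U_\varepsilon)\to0$. Hence $\mathcal H^d(Q\setminus T)\le CM$, which proves the first assertion.

The map $F$ preserves the initial data. For a quasi-invariant method, $F_*\nu'$ is therefore absolutely continuous with respect to $\nu$ as well as singular to it. So $\nu'=0$. ■

**Consequence 1.** Let $n\ge2$ and $r\ge1$. A method that is quasi-invariant with respect to $\Phi^r$, and that on some initial data excludes a set of positive volume with positive probability, exists if and only if $r>(n+1)/2$.

Indeed, the excluded set in Theorem 1(a) has interior points, whereas in Theorem 2 we have $d\le n-1$.

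**Consequence 2.** Let $n\ge2$. The supremum of the Hausdorff dimensions that a $\Phi^r$-quasi-invariant method can exclude with positive probability is
$$2(r-1)\ \text{ for }1\le r\le\frac{n+1}{2},\qquad n\ \text{ for }r>\frac{n+1}{2}.$$

For $r>1$ this combines Theorems 1 and 2. For $r=1$ the excluded set is locally finite in $T_0$. It can be non-empty: delete one point whose law is equivalent to Lebesgue measure on $\Omega$.

Let us describe what remains of the paradox. Suppose $1\le r\le(n+1)/2$, and suppose a method almost surely excludes a set of positive volume from given data. Then there are two arbitrarily $C^r$-close languages in which the data are recorded identically, and a property of the empirical conclusion that holds with probability one in the first language and with probability zero in the second. Randomization has left the contradiction of Ref. 3 intact.

For $r>(n+1)/2$, the method (5) admits no such property. Individual runs may still disagree, and by Statement 1 their probabilities still depend on the language. But every conclusion that is certain in one language is certain in all of them.
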